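# The speed of merging with a set of probability measures: A characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noguchi (2015) proved that one prior weakly merges with a set of probability measures exactly when a countable family of conditioning rules eventually generates the set. That theorem does not bound the number of wrong forecasts. Say that a prior merges *at speed* $r$ if its $n$th largest one-step error is almost surely $O(r_n)$. I characterize the sets merged at speed $r$ by ordered lists of labelled conditioning rules. The characterization is valid if and only if $r_1+\dots+r_n=O(nr_n)$ and $\sum_n n^{-1}\exp(-Cnr_n^2)<\infty$ for some $C$. It therefore reaches the speed $\sqrt{\log\log n/n}$. At every speed that violates these conditions, including $n^{-1/2}$, adding a single measure can make a learnable set unlearnable. A second characterization covers general order-invariant criteria and includes weak merging as a special case.

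**Keywords.** Bayesian learning, weak merging, speed of learning, conditioning rules, defensive forecasting, majorization.

**JEL classification.** C72, C73, D83.

## 1. Introduction

A prior weakly merges with a probability measure if its forecasts of the next state become correct almost surely (Kalai and Lehrer 1994). Noguchi (2015) identified the sets of measures for which one prior can achieve this. A *conditioning rule* sorts histories into finitely many classes. His main theorem says that a set is weakly merged exactly when countably many conditioning rules describe each of its members, to any accuracy, from some period on.

A forecaster also cares how often she is wrong. Weak merging says only that, for each $\varepsilon$, finitely many errors exceed $\varepsilon$. In this paper, I ask which sets can be learned under a prescribed bound on that number. I sort the errors by size and require the $n$th largest to be $O(r_n)$.

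The answer adds an ordering to Noguchi's family. Attach a rational distribution to each class of a conditioning rule, call the result a *table*, and arrange countably many tables in a list. For example, one may list all Markov transition tables, with short memories and small denominators first. Roughly, a list generates a measure at speed $r$ if, for each $n$, one of its first $\exp(O(nr_n^2))$ tables is accurate to $O(r_n)$ in all but $n$ periods. Nothing is assumed about the dates of the exceptional periods or the size of the errors in them.

My main theorem has two sides. For *admissible* speeds, defined by the two conditions in the abstract, a set is merged at speed $r$ if and only if some list generates it at speed $r$. For every other speed, the sets merged at speed $r$ are not even closed under adding one measure. Hence no description that is stable under pooling two countable families can hold at those speeds.

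The closest earlier work is Noguchi (2015), from which I take conditioning rules and the rounding argument for necessity. Kosoy (2017) proves a limit theorem, without rates, for countably many convex models on compact observation spaces. Ryabko (2010) studies learnable sets under total variation and under average Kullback–Leibler loss. Fudenberg and Levine (1992), Sorin (1999), and Sandroni and Smorodinsky (1999) bound the number or frequency of errors when the truth is absolutely continuous with respect to the prior. No such assumption is made here. The usual tools then do not suffice. Averaging two priors can destroy weak merging (Ryabko and Hutter 2006), and a regret bound for squared loss does not exclude infinitely many large errors when the benchmark's errors are not square summable.

Several ingredients are borrowed. Counting errors at all accuracies at once is the uniform-PAC viewpoint of Dann et al. (2017), where iterated logarithms also arise. Trading accuracy against description length follows Barron and Cover (1991). Summable weights over scales are a standard route to iterated-logarithm bounds (Robbins 1970; see also Balsubramani 2026). The prior is built by defensive forecasting (Vovk et al. 2005), which Garrabrant et al. (2016) and Kosoy (2017) apply to countably many gamblers. The new steps are an error inequality that can be iterated across scales and the constructions showing that admissibility is necessary.

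Section 2 sets up the model, and Section 3 contains the main theorem. Section 4 treats repeated games. Section 5 treats general criteria and recovers Noguchi's theorem. Section 6 concludes. The longer proofs are in the appendices.

## 2. Model

### 2.1 Basic model and notations

The set $S$ of states is finite and contains two distinct states $0$ and $1$. Write $\Delta(S)$ for the distributions on $S$, $\|\cdot\|$ for the maximum norm, and $H$ for the set of finite histories. A path is an element of $S^{\mathbb N}$, and $h_t$ denotes its first $t$ states.

A *conditional probability system* (CPS) is a map $f:H\to\Delta(S)$. Each CPS determines a probability measure on paths. Each probability measure $\mu$ has a CPS $f_\mu$, unique on histories of positive probability. Following Noguchi (2015, Remark 1), I identify a prior with its CPS.

The *coin with biases* $b=(b_t)$, where $|b_t|\le1/4$, is the product measure on $\{0,1\}^{\mathbb N}$ that gives state $1$ probability $1/2+b_t$ in period $t$. The fair coin has CPS $f_0$. If $\sum_tb_t^2<\infty$, the coin is absolutely continuous with respect to the fair coin, because its likelihood ratios have second moments at most $\prod_t(1+4b_t^2)$.

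### 2.2 Weak merging and its speed

Along a path, the *errors* of a CPS $f$ under $\mu$ form the sequence $e(f,\mu)$ given by
$$e_t(f,\mu):=\|f(h_{t-1})-f_\mu(h_{t-1})\|,\qquad t\ge1.$$
Weak merging means that $e_t(f,\mu)\to0$, $\mu$-a.s.

For a bounded nonnegative sequence $x$, put
$$x_n^*:=\min\{a\ge0:\#\{t:x_t>a\}<n\},\qquad \operatorname{Top}_n(x):=x_1^*+\dots+x_n^*.$$
Then $\operatorname{Top}_n(x)$ is the supremum of the sums of $n$ entries of $x$. Also, $x_t\to0$ if and only if $x_n^*\to0$, and
$$(x+y)^*_{m+n}\le x_m^*+y_n^*.\tag{1}$$

**Definition 1.** A *speed* is a positive nonincreasing sequence $r$ with limit zero. A prior $f$ *merges with $\mu$ at speed $r$* if $e(f,\mu)_n^*=O(r_n)$, $\mu$-a.s. A set $M$ is *merged at speed $r$* if one prior does so for every $\mu\in M$.

Implicit constants may depend on $\mu$ and on the path. The next example explains why the errors are sorted.

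**Example 1.** Fix any speed $r$, and choose $t_1<t_2<\cdots$ with $r_{t_j}\le4^{-j}$. The coin with bias $2^{-j-1}$ in period $t_j$ and zero bias elsewhere is absolutely continuous with respect to the fair coin. The errors of any prior under the two coins sum to at least $2^{-j-1}$ in period $t_j$. So the calendar-time bound $e_t=O(r_t)$ is unattainable for this two-element set. ♢

### 2.3 Conditioning rules and tables

A *conditioning rule* (CR) is a finite partition $\mathcal P$ of $H$. A class is *active* in period $t$ if it contains $h_{t-1}$. A family of CRs *eventually generates* $\mu$ if, for each $\varepsilon>0$, one of its members has the following property: on a set of paths of probability one, after finitely many initial periods are dropped from each path, $f_\mu$ varies by at most $\varepsilon$ within each class. Theorem 1 of Noguchi (2015) states that $M$ is weakly merged if and only if one countable family eventually generates every member of $M$.

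A *table on $\mathcal P$* is a CPS that has rational values and is constant on each class of $\mathcal P$. A *list* is a sequence $(g_i)_{i\ge1}$ of tables. A countable family of CRs carries countably many tables. By rounding, every CPS is a uniform limit of tables.

### 2.4 Admissible speeds

**Definition 2.** A speed $r$ is *admissible* if

- **(A1)** $r_1+\dots+r_n=O(nr_n)$, and
- **(A2)** $\sum_nn^{-1}\exp(-Cnr_n^2)<\infty$ for some $C>0$.

The speed $n^{-\gamma}$ is admissible exactly when $0<\gamma<1/2$. The speed
$$\ell_n:=\sqrt{\log\log(n+3)/n}$$
is admissible, and no speed that is $o(\ell_n)$ is admissible.

Throughout, write
$$\rho_k:=r_{2^k},\qquad a_k:=2^k\rho_k^2\qquad(k\ge0).$$
If $2^k\le n<2^{k+1}$, then $a_{k+1}/2\le nr_n^2\le2a_k$. Hence (A2) is equivalent to
$$\Gamma:=\sum_ke^{-C_0a_k}<\infty\quad\text{for some }C_0>0.\tag{2}$$
Under (A1), fix $\kappa\ge2$ with $r_1+\dots+r_n\le\kappa nr_n/2$ for all $n$. Since $nr_n\le r_1+\dots+r_{2n}$, we obtain
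$$r_n\le\kappa r_{2n}.\tag{3}$$

## 3. Characterization of a set learnable at a given speed

### 3.1 Main result

**Definition 3.** A list $(g_i)$ *generates $\mu$ at speed $r$* if, for $\mu$-almost every path, there is $C$ such that for every $n$ some index $i$ satisfies
$$\log i\le C(1+nr_n^2)\qquad\text{and}\qquad\#\{t:e_t(g_i,\mu)>Cr_n\}<n.$$

**Theorem 1.** *For every speed $r$, the following statements are equivalent.*

*(i) The speed $r$ is admissible.*

*(ii) A set $M$ of probability measures is merged at speed $r$ if and only if one list generates every member of $M$ at speed $r$.*

*(iii) Every countable union of sets merged at speed $r$ is merged at speed $r$.*

*(iv) If $M$ is merged at speed $r$, then so is $M\cup\{\nu\}$ for every probability measure $\nu$.*

At moderate speeds, the numerical labels can be dropped, and the characterization involves CRs alone.

**Corollary 1.** *Let $r$ be admissible with $\log(n+1)=O(nr_n^{\#S+1})$; for instance, let $r_n=n^{-\gamma}$ with $0<\gamma<1/(\#S+1)$. Then $M$ is merged at speed $r$ if and only if there are CRs $\mathcal P_1,\mathcal P_2,\dots$ with the following property. For each $\mu\in M$ and $\mu$-almost every path, there is $C$ such that for every $n$ some $i$ satisfies both of these conditions:*

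*(a) $\log i+\#\mathcal P_i\log(n+1)\le Cnr_n^2$.*

*(b) After fewer than $n$ periods are discarded, the true distributions in any two periods with the same active class of $\mathcal P_i$ differ by at most $Cr_n$.*

*Proof.* Suppose that $f$ merges with $M$ at speed $r$. Round its values to distributions with denominator $\lceil1/r_n\rceil$, and let $\mathcal P_n$ be the partition into level sets. It has $O(r_n^{1-\#S})$ classes, so $i=n$ satisfies (a). Discarding the periods with $e_t(f,\mu)>e(f,\mu)^*_n$ gives (b).

Conversely, give each table on $\mathcal P_i$ with denominator $n$ the weight
$$w=\big[i(i+1)\,n(n+1)\,(n+1)^{\#S\,\#\mathcal P_i}\big]^{-1}.$$
These weights sum to at most one. List the tables, with repetitions, by nonincreasing weight. A table of weight $w$ then has position at most $1/w$. By (a) and (b), some table with $\log(1/w)=O(nr_n^2)$ has error at most $Cr_n+1/n$ outside fewer than $n$ periods. Since $1/n=O(r_n)$ by (A1), Theorem 1 applies. □

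**Corollary 2.** *Fix countably many CRs. The set of measures having a CPS that is constant on the classes of one of them is merged at speed $\ell$. In particular, this holds for the set of Markov measures of all orders.*

*Proof.* For one CR, forecast by the empirical distribution in the active class. The states in the successive active periods of a class form an initial segment of an i.i.d. sequence. By the law of the iterated logarithm, the error in its $m$th active period is $O(\ell_m)$. There are finitely many classes, so (1) and (3) give speed $\ell$. Now use Theorem 1(iii). □

### 3.2 Bounds of merging at a given speed

I begin with necessity. Condition (A2) is what allows the roundings of a prior to be placed early enough in one list.

**Proposition 1.** *Let $r$ be admissible. For every prior $f$, one list generates at speed $r$ all measures with which $f$ merges at speed $r$.*

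*Proof.* Choose a table $g^{(k)}$ uniformly within $\rho_k$ of $f$. By (2), $a_k\to\infty$, so these tables can be listed in order of nondecreasing $a_k$. The position $i(k)$ of $g^{(k)}$ satisfies $i(k)e^{-C_0a_k}\le\Gamma$. If $2^k\le n<2^{k+1}$, then $\rho_k\le\kappa r_n$ by (3). Therefore
$$\log i(k)\le\log\Gamma+C_0\kappa^2nr_n^2,\qquad e(g^{(k)},\mu)_n^*\le e(f,\mu)_n^*+\kappa r_n.\qquad\square$$

### 3.3 Test-based prior

Consider first the problem of forecasting whether the next state lies in a fixed set $B\subseteq S$. A *test* is a triple $(g,\varepsilon,w)$, consisting of a forecast $g:H\to[0,1]$, a tolerance $\varepsilon>0$, and a weight $w>0$. The test bets against the forecaster only when her forecast is more than $2\varepsilon$ away from $g$. She chooses a forecast at which the bets cancel.

**Proposition 2.** *For every countable family of tests with total weight at most one, there is $q:H\to[0,1]$ with the following property. For each $\mu$, there is a random variable $Z\ge0$, with $\mu(Z>z)\le e^{-z}$ for $z\ge0$, such that for every test $(g,\varepsilon,w)$ and every $T\le\infty$,*
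$$\sum_{t\le T}(y_t-x_t-3\varepsilon)_+\le\sum_{t\in E}\big(\min\{x_t,y_t\}+\varepsilon\big)+\frac{3\Lambda}{\varepsilon}.\tag{4}$$
*Here $p_t:=f_\mu(h_{t-1})[B]$, and*
$$x_t:=|g(h_{t-1})-p_t|,\qquad y_t:=|q(h_{t-1})-p_t|,$$
$$E:=\{t\le T:x_t>\varepsilon\},\qquad\Lambda:=2\log(1/w)+Z.$$

The proof is in Appendix A. Each period outside $E$ with $y_t>5\varepsilon$ contributes more than $\varepsilon$ to the left side of (4). Consequently,
$$\#\{t\le T:y_t>5\varepsilon\}\le2\,\#E+\frac1\varepsilon\sum_{t\in E}y_t+\frac{3\Lambda}{\varepsilon^2}.\tag{5}$$
In (5), an exceptional period is charged the forecaster's own error, however wrong $g$ is in that period. Her errors are controlled by tests with larger tolerances. This permits an induction from coarse to fine scales.

Now take triples $(g,\varepsilon,w)$ in which each $g$ is a table. For each state $s$, apply Proposition 2 with $B=\{s\}$ and the forecasts $g(\cdot)[s]$. Denote the resulting forecast by $q^s$ and its errors by $y^s$. The *test-based prior* $f$ assigns to $h$ a nearest point of $\Delta(S)$ to $(q^s(h))_s$. Since $f_\mu(h)\in\Delta(S)$,
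$$e_t(f,\mu)\le2\max_sy_t^s.\tag{6}$$

**Proposition 3.** *Let $r$ be admissible. For every list, a test-based prior merges at speed $r$ with all measures that the list generates at speed $r$.*

The proof is in Appendix B.

### 3.4 Inadmissible speeds

Let $M_r$ be the set of all measures with which $f_0$ merges at speed $r$.

**Proposition 4.** *If $r$ is not admissible, there is a probability measure $\nu$ such that $M_r\cup\{\nu\}$ is not merged at speed $r$.*

The proof is in Appendix C. In its two main cases, $\nu$ is a mixture of members of $M_r$, but its forecasts stay away from $f_0$ for too many periods. When (A1) fails, hiding a few large biases at random dates produces many moderate ones. When (A2) fails, each component has just one biased trial at each scale, but the data occasionally point to many different trials in succession.

*Proof of Theorem 1.* Propositions 1 and 3 show that (i) implies (ii). Given (ii) and countably many lists, put the $i$th table of the $j$th list in position $2^{j-1}(2i-1)$. This raises $\log i$ by at most $j\log2$, which Definition 3 absorbs into $C$. Thus (iii) holds. The prior $f_\nu$ makes no errors under $\nu$, so (iii) implies (iv). Proposition 4 shows that (iv) implies (i). □

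## 4. Application to repeated games

Consider a repeated game with perfect monitoring and finite action sets $A_1,\dots,A_I$, and let $S:=\prod_jA_j$. A profile $\sigma$ of behavior strategies induces a measure $\mu(\sigma)$.

A belief of player 1 is a map $g:H\to\prod_{j\ne1}\Delta(A_j)$. Its error in period $t$ is $\max_{j\ne1}\|g_j(h_{t-1})-\sigma_j(h_{t-1})\|$. A table is now a belief with finitely many values, all rational. Let $\Psi$ assign to each strategy $\sigma_1$ a set of opponents' profiles. Call $\Psi$ *learnable at speed $r$* if one belief has sorted errors $O(r_n)$, $\mu(\sigma)$-a.s., for all $\sigma_1$ and all $\sigma_{-1}\in\Psi(\sigma_1)$.

**Theorem 2.** *Let $r$ be admissible. Then $\Psi$ is learnable at speed $r$ if and only if one list satisfies Definition 3, with these errors and under $\mu(\sigma)$, for all $\sigma_1$ and all $\sigma_{-1}\in\Psi(\sigma_1)$.*

*Proof.* The rounding in Proposition 1 applies to beliefs without change. For the converse, apply Proposition 2 to each event "player $j$ takes action $b$," for $j\ne1$ and $b\in A_j$. Its true conditional probability is $\sigma_j(h_{t-1})[b]$, and the resulting forecast does not depend on $\sigma$. With the tests of Appendix B, each of these forecasts has sorted errors $O(r_n)$. Project onto $\Delta(A_j)$ for each $j$, as in (6). □

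Finite automata induce only countably many CRs. The proof of Corollary 2 therefore gives one belief that learns all finite automaton profiles at speed $\ell$, whatever player 1 does.

## 5. General merging criteria

Some requirements, such as $\sum_te_t^p<\infty$, are not described by a single speed.

**Definition 4.** A *criterion* is a Borel set $\mathcal E$ of nonnegative sequences with limit zero that is closed under addition and contains $y$ whenever $y^*\le x^*$ for some $x\in\mathcal E$. It is *closed under majorization* if it contains $y$ whenever, for some $x\in\mathcal E$, $\operatorname{Top}_n(y)\le\operatorname{Top}_n(x)$ for all $n$.

A set $M$ is *$\mathcal E$-merged* if one prior $f$ satisfies $e(f,\mu)\in\mathcal E$, $\mu$-a.s., for every $\mu\in M$. A list *$\mathcal E$-generates* $\mu$ if, $\mu$-a.s., there is $v\in\mathcal E$ such that
$$\inf_i\Big\{\operatorname{Top}_n(e(g_i,\mu))+\sqrt{n\log i}\Big\}\le\operatorname{Top}_n(v)\quad\text{for all }n.\tag{7}$$

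**Proposition 5.** *For every list, there is a prior $f$ such that, for every $\mu$ and $\mu$-almost every path, some $C$ satisfies*
$$\operatorname{Top}_n(e(f,\mu))\le C\Big(\operatorname{Top}_n(e(g_i,\mu))+\sqrt{n\log i}+n\ell_n\Big)\quad\text{for all }n,i.$$

**Theorem 3.** *For a criterion $\mathcal E$ containing $\ell$, the following statements are equivalent.*

*(i) The criterion $\mathcal E$ is closed under majorization.*

*(ii) A set is $\mathcal E$-merged if and only if one list $\mathcal E$-generates all its members.*

*(iii) Countable unions of $\mathcal E$-merged sets are $\mathcal E$-merged.*

*(iv) Adding one measure to an $\mathcal E$-merged set gives an $\mathcal E$-merged set.*

*For a given list, the prior of Proposition 5 serves in (ii) for all such criteria at once.*

Both results are proved in Appendix D. Condition (i) holds for the criterion $\sum_te_t^p<\infty$ with any $p>2$. It also holds for the set of all nonnegative sequences with limit zero, which is weak merging.

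The latter case recovers Noguchi's theorem. List all tables on a countable family of CRs. If the family eventually generates $\mu$, then $\inf_i\limsup_te_t(g_i,\mu)=0$ almost surely. The left side of (7), say $\beta_n$, is then $o(n)$, and (7) holds with $v_n:=\sup_{m\ge n}\beta_m/m$. So the prior weakly merges with $\mu$. The converse is his rounding argument.

The same prior also has the almost weak merging property of Noguchi (2015, Proposition 6). Indeed, if a test has $\#E=o(T)$, the right side of (5) is $o(T)$.

## 6. Concluding remarks

**Different speeds give different learnable sets.** Let $r$ be admissible with $r_1\le1/4$. The prior $f_0$ merges at speed $r$ with all coins having biases $\pm r_t$. Draw the signs independently and uniformly. Conditional on earlier signs and states, any prior errs by at least $r_t$ in period $t$ with probability at least $1/2$. Almost surely, for all large $n$, this happens in at least $n$ of the first $3n$ periods, so that $e_n^*\ge r_{3n}\ge r_n/\kappa^2$. By Fubini's theorem, this set of coins is not merged at any speed $r'$ for which $r_n/r'_n$ is unbounded.

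**Scope.** Theorem 1 covers every speed, whereas Theorem 3 covers only criteria containing $\ell$. I have not classified the smaller criteria. The results concern finite state sets and one-step forecasts, and I have not optimized the constants.

## Appendix A

*Proof of Proposition 2.*

*Step 1: the forecast.* Let $\varphi(v):=\operatorname{sign}(v)\min\{1,(|v|-2)_+\}$. Index the tests by $\tau$, and put $\lambda_\tau:=\varepsilon_\tau/3$ and $W_{\tau,0}:=w_\tau$. Given $h_{t-1}$ and positive wealths $W_{\tau,t-1}$ with sum at most one, define
$$F(z):=\sum_\tau W_{\tau,t-1}\lambda_\tau\,\varphi\Big(\frac{g_\tau(h_{t-1})-z}{\varepsilon_\tau}\Big),\qquad z\in[0,1].$$
A term vanishes unless $\varepsilon_\tau<1/2$, so its absolute value is at most $W_{\tau,t-1}/6$. Hence $F$ is continuous. Moreover, $F(0)\ge0\ge F(1)$.

Let $q_t=q(h_{t-1})$ be the smallest zero of $F$, and let $u_{\tau,t}$ be the value of $\varphi$ in term $\tau$ at $z=q_t$. With $X_t$ the indicator that the state in period $t$ lies in $B$, put
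$$W_{\tau,t}:=W_{\tau,t-1}\big(1+\lambda_\tau u_{\tau,t}(X_t-q_t)\big).$$
The wealths stay positive, and their sum changes by $(X_t-q_t)F(q_t)=0$. This defines $q$ on all of $H$, without reference to $\mu$.

Fix a test and drop the index $\tau$. We have $W_T\le1$, and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. Thus, for finite $T$,
$$\sum_{t\le T}\big[\lambda u_t(X_t-q_t)-\lambda^2|u_t|\big]\le\log(1/w).\tag{8}$$

*Step 2: the noise.* Each $u_{\tau,t}$ is a function of $h_{t-1}$. By Hoeffding's lemma,
$$V_T:=\sum_\tau w_\tau\exp\Big(\sum_{t\le T}\big[\lambda_\tau u_{\tau,t}(p_t-X_t)-\lambda_\tau^2|u_{\tau,t}|/8\big]\Big)$$
is a nonnegative $\mu$-supermartingale with $V_0\le1$. Put $Z:=\max\{0,\log\sup_TV_T\}$. Ville's maximal inequality gives $\mu(Z>z)\le e^{-z}$.

For each test, the exponent in $V_T$ is at most $\log(1/w)+Z$. Add this bound to (8) and divide by $\lambda$. Since $9\lambda/8\le\varepsilon$,
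$$\sum_{t\le T}d_t\le3\Lambda/\varepsilon,\qquad\text{where }d_t:=u_t(p_t-q_t)-\varepsilon|u_t|.\tag{9}$$

*Step 3: the individual terms.* Write $g_t:=g(h_{t-1})$. By the definition of $\varphi$, $u_t(g_t-q_t)\ge2\varepsilon|u_t|$. Hence
$$u_t(p_t-q_t)\ge|u_t|(2\varepsilon-x_t).$$
We also have $u_t(p_t-q_t)\ge-y_t$. There are three cases.

- Suppose that $y_t>x_t+3\varepsilon$. Then $|g_t-q_t|>3\varepsilon$, and $g_t-q_t$ has the sign of $p_t-q_t$. So $d_t=y_t-\varepsilon$.
- Suppose that $y_t\le x_t+3\varepsilon$ and $x_t\le\varepsilon$. Then $d_t\ge0$.
- In the remaining case, $x_t>\varepsilon$ and $d_t\ge-\min\{x_t,y_t\}-\varepsilon$.

In every case,
$$d_t\ge(y_t-x_t-3\varepsilon)_+-\mathbf 1\{x_t>\varepsilon\}\big(\min\{x_t,y_t\}+\varepsilon\big).$$
Together with (9), this proves (4) for finite $T$. Monotone convergence gives the case $T=\infty$. □

## Appendix B

*Proof of Proposition 3.*

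*Step 1: the tests.* For integers $i,c\ge1$ and $k\ge0$, use the table $g_i$ with tolerance $c\rho_k$ and weight
$$w=\frac{e^{-C_0a_k}}{\Gamma\,i(i+1)\,c(c+1)}.$$
By (2), these weights sum to one. Let $f$ be the test-based prior.

*Step 2: a consequence of (A1).* Put $R_k:=\sum_{l=0}^k2^l\rho_l$. Then
$$r_1\le R_k\le2\sum_{n\le2^k}r_n\le\kappa2^k\rho_k.\tag{10}$$
Hence $R_{k-1}=R_k-2^k\rho_k\le(1-1/\kappa)R_k$. Choose $m\ge4$ with $\kappa(1-1/\kappa)^m\le1/10$, and put $L:=2^m$. With $R_j:=0$ for $j<0$, we have
$$R_{k-m}\le2^k\rho_k/10\qquad\text{for all }k\ge0.\tag{11}$$

*Step 3: a recursive bound.* Suppose that the list generates $\mu$ at speed $r$. Fix a state $s$, and write $y:=y^s$. Fix a path on which $Z<\infty$ and Definition 3 holds with constant $C$. Let $i_k$ be the index that the definition supplies for $n=2^k$.

We have $\log i_k\le C(1+a_k)$, and $\inf_ka_k>0$ by (2). So the test indexed by $(i_k,c,k)$ satisfies
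$$\Lambda\le C_1a_k(1+\log c),$$
where $C_1$ does not depend on $k$ or $c$. Fix an integer $c$ so large that
$$c\ge C,\qquad c\ge\kappa L/r_1,\qquad3C_1(1+\log c)\le c^2.$$
For this test and $T=\infty$, we have $\#E<2^k$ and $3\Lambda/\varepsilon^2\le2^k$. Thus (5) yields
$$\#\{t:y_t>5c\rho_k\}\le3\cdot2^k+\frac{\operatorname{Top}_{2^k}(y)}{c\rho_k}\qquad\text{for all }k\ge0.\tag{12}$$

*Step 4: induction over scales.* I claim that $y^*_{L2^k}\le5c\rho_k$ for every $k\ge0$. Assume this for all $l<k$, which is vacuous when $k=0$. The first $L$ terms of $y^*$ are at most one. For $l<k$, the terms with index in $(L2^l,L2^{l+1}]$ are at most $5c\rho_l$. Therefore
$$\operatorname{Top}_{2^k}(y)\le L+5cL\sum_{0\le l<k-m}2^l\rho_l\le c2^k\rho_k+\frac L2\,c2^k\rho_k.$$
The last inequality uses (10), (11), and $c\ge\kappa L/r_1$. By (12), at most $(4+L/2)2^k$ errors exceed $5c\rho_k$. This number is less than $L2^k$ because $L\ge16$. The claim follows.

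If $L2^k\le n<L2^{k+1}$, then (3) gives $y_n^*\le5c\kappa^{m+1}r_n$. Thus $(y^s)^*_n=O(r_n)$ almost surely for every state $s$. By (6), (1), and (3), $e(f,\mu)_n^*=O(r_n)$. □

## Appendix C

Multiplying $r$ by a constant changes neither admissibility nor Definition 1, so assume that $r_1\le1/4$. Two lemmas prepare the proof of Proposition 4.

**Lemma C1.** *Let $b$ be a random sequence in $[0,1/4]$ with $b_n^*=O(r_n)$ almost surely. Let $\nu$ be absolutely continuous with respect to the corresponding mixture of coins. If $M_r\cup\{\nu\}$ is merged at speed $r$, then $z:=e(f_0,\nu)$ satisfies $z_{3n}^*=O(r_n)$, $\nu$-a.s.*

*Proof.* Let $f$ merge with $M_r\cup\{\nu\}$ at speed $r$, and put $v_t:=\|f(h_{t-1})-f_0(h_{t-1})\|$. Almost every coin in the mixture belongs to $M_r$. By (1), each such coin gives probability one to the measurable event $\{v_{2n}^*=O(r_n)\}$. Hence so do the mixture and $\nu$. Finally, $z\le v+e(f,\nu)$, and (1) applies again. □

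A matrix is *doubly substochastic* if it is nonnegative and all its row and column sums are at most one.

**Lemma C2.** *Let $x$ be a speed with $x_1\le1/4$, and let $(Q_{tk})_{t,k\ge1}$ be doubly substochastic. The coin with biases $Qx/2$ is a mixture of coins whose biases lie in $[0,1/4]$ and almost surely satisfy $b_k^*\le x_k$ for all large $k$.*

*Proof.* Draw independent labels $K_t$, with $\Pr(K_t=k)=Q_{tk}/2$ and the remaining probability on $\infty$. Put $b_t:=x_{K_t}$, where $x_\infty:=0$. By independence, the mixture is the stated coin.

The count $N_k:=\#\{t:K_t\le k\}$ is a sum of independent indicators with total mean at most $k/2$. Hence
$$\Pr(N_k\ge k)\le2^{-k}\,\mathbb E[2^{N_k}]\le(\sqrt e/2)^k.$$
By the Borel–Cantelli lemma, $N_k<k$ for all large $k$. For these $k$, $b_k^*\le x_k$. □

*Proof of Proposition 4.* Put $a:=\inf_nnr_n^2$. In each of three exhaustive cases, I construct $b$ and $\nu$ as in Lemma C1 such that its conclusion fails.

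**Case 1: $a=0$.** Choose $m_1<m_2<\cdots$ with $m_jr_{m_j}^2\le16^{-j}$. Divide time into consecutive blocks of lengths $3m_j$. Let $\nu$ be the coin with bias $jr_{m_j}\le1/4$ in block $j$. Its squared biases sum to at most $3\sum_jj^216^{-j}$, so it is absolutely continuous with respect to the fair coin. We may therefore take $b=0$. However, $z_{3m_j}^*\ge jr_{m_j}$.

**Case 2: $a>0$ and (A1) fails.** Now $\sum_nr_n=\infty$, and $(r_1+\dots+r_n)/(nr_n)$ is unbounded. So there are $0=m_0<m_1<\cdots$ with
$$\sum_{m_{j-1}<k\le m_j}r_k\ge jm_jr_{m_j}.$$
Again use blocks of lengths $3m_j$. Put $Q_{tk}:=1/(3m_j)$ if $t$ is in block $j$ and $m_{j-1}<k\le m_j$, and put $Q_{tk}:=0$ otherwise. This matrix is doubly substochastic. Let $\nu$ be the coin with biases $Qr/2$. Lemma C2 supplies $b$. However, $z_{3m_j}^*\ge jr_{m_j}/6$.

**Case 3: $a>0$, (A1) holds, and (A2) fails.**

*Step 1: the scales.* For $\beta\ge2$, let $D_k(\beta)$ be the least power of two $D$ with $r_{D2^k}\le\rho_k/\beta$. Put $\theta:=4+(\log16)/a$. I first show that
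$$\sum_k\exp(-\theta D_k(\beta)a_k)=\infty.\tag{13}$$

For each sufficiently large $l$, let $k<l$ be the largest index with $\rho_l\le\rho_k/\beta$. Then $2^l=2^jD_k(\beta)2^k$ for some integer $j\ge0$. By maximality and (3), $\rho_l>\rho_{k+1}/\beta\ge\rho_k/(\kappa\beta)$. Consequently,
$$\kappa^2\beta^2a_l\ge2^jD_k(\beta)a_k\ge D_k(\beta)a_k+ja.$$
The pair $(k,j)$ determines $l$. Summing over these $l$ gives
$$\sum_l\exp(-\theta\kappa^2\beta^2a_l)\le\frac1{1-e^{-\theta a}}\sum_k\exp(-\theta D_k(\beta)a_k).$$
The left side diverges because (2) fails. This proves (13).

We can now choose $\beta_k\to\infty$ such that $D_k:=D_k(\beta_k)$ satisfies
$$\sum_k\exp(-\theta D_ka_k)=\infty.\tag{14}$$
To do so, hold $\beta_k$ fixed until the partial sum has grown by one, then raise it by one, and repeat.

*Step 2: the mixture.* All likelihood ratios below are relative to the fair coin. For a finite set $I\subset\mathbb N$, consider $\#I$ tosses with biases $(r_n)_{n\in I}$. Under the fair coin, the square root of their likelihood ratio has expectation
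$$\prod_{n\in I}\frac{\sqrt{1+2r_n}+\sqrt{1-2r_n}}2\le\exp\Big(-\frac12\sum_{n\in I}r_n^2\Big).$$
We have $\sum_nr_n^2=\infty$ because $a>0$. By Markov's inequality, there are disjoint finite sets $I_k$ such that the likelihood ratio for $I_k$ is at most $\eta_k:=2^{-D_k-2^k}$ with fair probability at least $1/2$.

Divide time into phases $k=0,1,\dots$. Phase $k$ has $D_k$ consecutive units. Each unit consists of a *trial* of $2^k$ periods followed by a *check* of $\#I_k$ periods.

Draw independent $U_k$ with $\Pr(U_k=u)=2^{-u}$ for $u\ge1$. In unit $U_k$ of phase $k$, let the bias be $\rho_k$ throughout the trial, and let the check have biases $(r_n)_{n\in I_k}$. All other biases are zero. In particular, the whole phase is fair when $U_k>D_k$.

Fewer than $2^k$ trial biases exceed $\rho_k$. The check biases use each term of $r$ at most once. By (1) and (3), $b_n^*=O(r_n)$. Let $\nu$ be the mixture of these coins. The phases are independent under $\nu$.

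*Step 3: misleading phases recur.* Let $G_k$ be the event that both of the following hold in every unit of phase $k$:

- The running likelihood ratio for bias $\rho_k$, started at the beginning of the trial, stays at least $1/2$ throughout the trial.
- The likelihood ratio of the check is at most $\eta_k$.

Under a coin with bias $\rho_k$, the reciprocal of the running ratio is a nonnegative martingale starting at one. So, by Ville's inequality, the first requirement has probability at least $1/2$ in a trial with that bias. Under the fair coin, the final ratio of a trial has second moment $(1+4\rho_k^2)^{2^k}\le e^{4a_k}$. By the Cauchy–Schwarz inequality, the first requirement has fair probability at least $e^{-4a_k}/4$.

The phase is fair with probability $2^{-D_k}$. Therefore
$$\nu(G_k)\ge2^{-D_k}\big(e^{-4a_k}/8\big)^{D_k}\ge\exp(-\theta D_ka_k).$$
By (14) and the second Borel–Cantelli lemma, infinitely many $G_k$ occur, $\nu$-a.s.

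*Step 4: forecasts in a misleading phase.* On $G_k$, consider any period of the $u$th trial. Let $L\ge1/2$ be the running ratio of this trial before that period. The unnormalized posterior weight of $U_k=u$ is $2^{-u}L$, and that of $U_k>u$ is $2^{-u}$. A completed trial has ratio at most $2^{2^k}$, so the weight of $U_k<u$ is at most
$$\sum_{v<u}2^{-v}\,2^{2^k}\eta_k\le2^{-D_k}\le2^{-u}.$$
The posterior probability of $U_k=u$ is thus at least $L/(L+2)\ge1/5$.

It follows that $z_t\ge\rho_k/5$ in all $D_k2^k$ trial periods of the phase. Hence, on $G_k$,
$$z^*_{D_k2^k}\ge\rho_k/5\ge\beta_k\,r_{D_k2^k}/5.$$
So $z_n^*/r_n$ is unbounded, $\nu$-a.s. By (3), this is incompatible with $z_{3n}^*=O(r_n)$. □

## Appendix D

*Proof of Proposition 5.* For $i\ge1$ and $j\ge0$, use the table $g_i$ with tolerance $2^{-j}$ and weight $[i(i+1)(j+1)(j+2)]^{-1}$. Let $f$ be the test-based prior. Fix a state and a path with $Z<\infty$. Given $n$ and $i$, let $x$ and $y$ be as in Proposition 2, and put
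$$m:=\max\Big\{x_n^*,\ \ell_n,\ \sqrt{(\log i)/n}\Big\}.$$

If $m\ge1$, then $\operatorname{Top}_n(y)\le nm$. Otherwise, choose $\varepsilon=2^{-j}\in[m,2m)$. Since $j\le\log_2(1/\ell_n)$,
$$\Lambda=O\big(1+\log i+\log(j+2)\big)=O(nm^2),$$
uniformly in $n$ and $i$. Fewer than $n$ entries of $x$ exceed $\varepsilon$, so the sum over $E$ in (4) is at most $2\operatorname{Top}_n(x)$. Hence
$$\operatorname{Top}_n(y)\le\operatorname{Top}_n(x)+3n\varepsilon+\sum_t(y_t-x_t-3\varepsilon)_+\le3\operatorname{Top}_n(x)+O(nm).$$
In both cases, $nm\le\operatorname{Top}_n(x)+n\ell_n+\sqrt{n\log i}$ and $x\le e(g_i,\mu)$. Summing over states and using (6) completes the proof. □

*Proof of Theorem 3.* A criterion is closed under positive scalar multiples, and $x\in\mathcal E$ if and only if $x^*\in\mathcal E$. Note also that $n\ell_n\le\operatorname{Top}_n(\ell)$.

*(i) implies (ii).* If (7) holds, Proposition 5 gives
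$$\operatorname{Top}_n(e(f,\mu))\le\operatorname{Top}_n\big(C(v^*+\ell)\big)\quad\text{for all }n.$$
Thus $e(f,\mu)\in\mathcal E$, and the prior does not depend on $\mathcal E$. Conversely, given a prior $f$, choose tables $g_i$ uniformly within $2^{-i}$ of $f$. With $i=1+\lceil\log_2n\rceil$, the expression in braces in (7) is at most $\operatorname{Top}_n(e(f,\mu))+Cn\ell_n$. So (7) holds with $v=e(f,\mu)^*+C\ell$.

*(ii) implies (iii).* Interleave the lists as in the proof of Theorem 1. For the $j$th list, the left side of (7) rises by at most $\sqrt{nj}=O(n\ell_n)$. Replace $v$ by $v^*+C\ell$.

*(iii) implies (iv).* Every singleton is $\mathcal E$-merged.

*(iv) implies (i).* Suppose that $x\in\mathcal E$ and $\operatorname{Top}_n(y)\le\operatorname{Top}_n(x)$ for all $n$. Replace $y$ by $y^*$ and $x$ by $x^*+\ell$, and rescale both so that $x_1\le1/4$.

I use the following classical fact (Marshall et al. 2011, Chapter 2.C). If two nonincreasing nonnegative vectors in $\mathbb R^N$ satisfy these partial-sum inequalities, the smaller is the image of the larger under a doubly substochastic matrix. Apply it to the first $N$ coordinates of $x$ and $y$, and extract an entrywise limit $Q$ along a subsequence of $N$. The limit is doubly substochastic. Columns beyond $K$ contribute at most $x_K$ to each coordinate, uniformly in $N$, so $y=Qx$. This infinite version is due to Markus (1964).

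Let $\nu$ be the coin with biases $y/2$, and let $M$ be the set of all $\mu$ with $e(f_0,\mu)\in\mathcal E$, $\mu$-a.s. By Lemma C2, $\nu$ is a mixture of coins in $M$. By (iv), one prior $f$ has errors in $\mathcal E$ almost surely under every member of $M\cup\{\nu\}$.

Put $v_t:=\|f(h_{t-1})-f_0(h_{t-1})\|$. The Borel event $\{v\in\mathcal E\}$ has probability one under every member of $M$, and hence under $\nu$. Since $y/2\le v+e(f,\nu)$, $\nu$-a.s., we conclude that $y\in\mathcal E$. □
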